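\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cU}{{\mathcal U}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}

\title{A Kreiss matrix theorem for $n$D Roesser models, and non-strict parameter-dependent LMIs for their $L_2$ stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Strict linear matrix inequalities (LMIs) characterize the structural stability of Roesser models, but they exclude every model with a singularity on the stability boundary. We characterize Lyapunov stability with respect to square-integrable boundary data, with no assumption on these singularities. The result holds for discrete, continuous and mixed models with any number of directions. Stability is equivalent to a weighted resolvent bound, which determines the gains up to a factor of optimal order in the state dimensions. It is also equivalent to a system of non-strict complex parameter-dependent LMIs, whose solutions can be chosen bounded and rational. For a 2D model with stable diagonal blocks, one non-strict LMI on the unit circle suffices, with a polynomial solution of explicit degree. For a 3D model, even a continuous solution may fail to exist.
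\end{abstract}

\section{Motivation and introduction}

Roesser models describe linear systems whose state is transported along several independent directions, as in image filters, repetitive processes and strings of vehicles. With $n\geq2$ directions they read
\begin{equation}\label{eq:model}
{\bf q}_ix_i(j)=\sum_{l=1}^nA_{il}\,x_l(j),\qquad i=1,\dots,n,\quad j\in J_1\times\dots\times J_n,
\end{equation}
where $x_i(j)\in\C^{k_i}$ and $A=(A_{il})$ is real or complex. The operator ${\bf q}_i$ is the forward shift or the derivative in $j_i$. Each direction carries the following objects, which get the index $i$ when needed.
\[
\begin{array}{l|c|c}
 &\text{discrete}&\text{continuous}\\ \hline
\text{axis } J&\N&[0,\infty)\\
\text{stability region }\cD&|\lambda|<1&\re\lambda<0\\
\text{exterior region }\cU&|\lambda|>1&\re\lambda>0\\
\text{weights } f(\lambda),\ d(\lambda)&|\lambda|^2-1,\ \ |\lambda|-1&2\re\lambda,\ \ \re\lambda\\
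\text{disc variable }\delta&1/\lambda&(\lambda-1)/(\lambda+1)\\
\text{normalization }\omega&\lambda&(\lambda+1)/\sqrt2\\
\text{semigroup } S_M(t)&M^t&e^{tM}\\
\text{Lyapunov map }\cL(M,P)&M^*PM-P&M^*P+PM
\end{array}
\]
Integrals over $\N$ are sums. A matrix is $\cD$-stable if its spectrum lies in $\cD$. We put
\[
\Lambda=\oplus_i\lambda_iI_{k_i},\qquad R(\lambda)=(\Lambda-A)^{-1},\qquad
\chi(\delta)=\det(\Lambda-A)\prod_i\omega_i^{-k_i}.
\]
The function $\chi$ is a polynomial in $\delta=(\delta_1,\dots,\delta_n)$. The model is {\em structurally stable} if $\chi$ has no zero in the closed unit polydisc.

A superscript $(i)$ means that direction $i$ is deleted. Thus $A^{(i)}$ is a principal submatrix of $A$, and $\cU^{(i)}=\prod_{l\ne i}\cU_l$. Let $N_{li}$, $l\neq i$, be the blocks of the column $(\Lambda^{(i)}-A^{(i)})^{-1}(A_{li})_{l\ne i}$, and let
\[
M_i=A_{ii}+\sum_{l\ne i}A_{il}N_{li}.
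\]
These matrices do not depend on $\lambda_i$, and the blocks of $R$ satisfy
\begin{equation}\label{eq:blocks}
R_{ii}=(\lambda_iI-M_i)^{-1},\qquad R_{li}=N_{li}R_{ii}.
\end{equation}

For $n=2$, Bachelier, Henrion, Yeganefar and Mehdi~\cite{source} express structural stability through the strict LMI $\cL_1(M_1,P)\prec0$ and show that $P$ can be taken polynomial on the unit circle. Like the theorem of Bliman~\cite{bliman04} that it adapts, their proof is an approximation argument and needs a positive margin. Important models have no margin. In vehicle platoons, for instance, the control objective forces a zero of $\chi$ on the boundary~\cite{knorn}. Such zeros have been known to be delicate since Goodman's examples~\cite{goodman}, and $\chi$ alone then no longer decides stability. We ask which of these models are stable, and whether LMIs can still certify it.

Let $x_i[t]$ be the restriction of $x_i$ to the face $j_i=t$. The boundary data are $b_i=x_i[0]$. Define the gains
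\[
\gamma_{il}=\sup\{\|x_i[t]\|_2:\ t\in J_i,\ \|b_l\|_2\le1,\ b_m=0\text{ for }m\ne l\}.
\]
The model is {\em $L_2$-stable} if all the $\gamma_{il}$ are finite. This is Lyapunov stability in the energy norm. The corresponding resolvent quantities are
\[
\kappa_{ii}=\sup d_i(\lambda_i)\|R_{ii}(\lambda)\|,\qquad
\kappa_{il}=\sup\sqrt{f_i(\lambda_i)f_l(\lambda_l)}\,\|R_{il}(\lambda)\|\quad(i\ne l),
\]
with suprema over $\cU_1\times\dots\times\cU_n$. Our main result follows.

\begin{theorem}\label{th:main}
For any model~(\ref{eq:model}), the following are equivalent.
\begin{itemize}
\item[(i)] The model is $L_2$-stable.
\item[(ii)] $\Lambda-A$ is invertible on $\cU_1\times\dots\times\cU_n$, and all the $\kappa_{il}$ are finite.
\item[(iii)] For each $i$, $\Lambda^{(i)}-A^{(i)}$ is invertible on $\cU^{(i)}$, and there are a constant $c$ and a Hermitian matrix function $P_i$ such that, on a dense subset of $\cU^{(i)}$,
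\begin{equation}\label{eq:LMI}
I\preceq P_i\preceq cI,\qquad \cL_i(M_i,P_i)+\sum_{l\ne i}f_l(\lambda_l)N_{li}^*N_{li}\preceq0.
\end{equation}
\end{itemize}
When these hold, each $P_i$ can be chosen rational in the parameters and their conjugates, and
\begin{equation}\label{eq:gain}
\kappa_{il}\le\gamma_{il}\le32\sqrt{k_ik_l}\;\kappa_{il}\qquad\text{for all }i,l.
\end{equation}
\end{theorem}

The factor $\sqrt{k_ik_l}$ has the optimal order (Remark~\ref{rem:sharp}). Condition (ii) is a first-order sentence over the reals. Hence $L_2$ stability is decidable, for every $n$, when $A$ has rational entries.

Under a natural assumption, the system~(\ref{eq:LMI}) reduces to the non-strict form of the single inequality studied in~\cite{source}. By the torus we mean the set $|\delta_2|=\dots=|\delta_n|=1$.

\begin{theorem}\label{th:single}
Assume that the $n$ models obtained by deleting one direction are structurally stable. The following are equivalent.
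\begin{itemize}
\item[(a)] The model is $L_2$-stable.
\item[(b)] $S_{M_1}(t)$ is bounded on the torus, uniformly in $t\in J_1$.
\item[(c)] There are a constant $c$ and a rational matrix $P(\delta_2,\dots,\delta_n)$ such that $I\preceq P\preceq cI$ and $\cL_1(M_1,P)\preceq0$ wherever $P$ is defined on the torus.
\end{itemize}
For $n=2$ the assumption says that each $A_{ii}$ is $\cD_i$-stable, and (a)--(c) are also equivalent to the next statement.
\begin{itemize}
\item[(d)] There is $P(\delta_2)=\sum_{|a|\le k_1^2k_2}P_a\delta_2^a$, with $P_{-a}=P_a^*$, such that $P\succ0$ and $\cL_1(M_1,P)\preceq0$ on the whole unit circle.
\end{itemize}
For $n=3$ there is a discrete model satisfying the assumption and (a) for which $\cL_1(M_1,P)\preceq0$ has no continuous positive definite solution on the torus.
\end{theorem}

The exact LMI conditions of~\cite{bliman02,ebihara,chesi,bachelier16} concern structurally stable 2D models. For boundary singularities, the closest work is that of Knorn and Middleton~\cite{knorn}, who obtain sufficient conditions in 2D from a constant block-diagonal Lyapunov matrix. Bourget and McMillen~\cite{bourget} study the supremum norm for 2D Fornasini--Marchesini models. They characterize stability by Wiener-norm bounds on all powers of two transfer matrices, and classify the $2\times2$ case. In numerical analysis, Coulombel~\cite{coulombel} constructs local energies, related to (d), for scalar multistep schemes with simple characteristic roots. We know of no earlier resolvent or LMI criterion that is necessary and sufficient for $L_2$ stability of Roesser models, even for $n=2$.

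\section{Kreiss's result}

The case of one direction is classical. The following form is due to Kreiss~\cite{kreiss59,kreiss62}, with the constant of LeVeque, Trefethen and Spijker~\cite{leveque,spijker}; see~\cite[Chapter 18]{TE} for both kinds of axis.

\begin{theorem}\label{th:kreiss}
Let $M\in\C^{k\times k}$ have no eigenvalue in $\cU$, and let $\kappa=\sup_{\lambda\in\cU}d(\lambda)\|(\lambda I-M)^{-1}\|$. Then $\kappa\le\sup_t\|S_M(t)\|\le e\,k\,\kappa$.
\end{theorem}

Kreiss also proved that a family of matrices of fixed size with uniformly bounded semigroups has uniformly well-conditioned Lyapunov matrices.

Two things are missing for our purpose. First, Theorem~\ref{th:kreiss} only controls the gains $\gamma_{ii}$ between parallel faces. The map between two transverse faces is not a convolution, and it cannot be treated one frequency at a time. Second, Kreiss builds the Lyapunov matrix by triangularizing each member of the family, which gives no regular dependence on parameters. The next section supplies both ingredients.

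\section{The rational case}

Let $H^2$ be the Hardy space of vector functions on the open unit disc ${\bf D}$, with norm $\|\cdot\|_2$. For $h$ holomorphic on ${\bf D}$, put
\[
\|h\|_\star=\sup_{z\in{\bf D}}\sqrt{1-|z|^2}\,\|h(z)\|,
\]
so that $\|h\|_\star\le\|h\|_2$. We say that $h$ has {\em order at most $k$} if $h=p/q$, where $p$ is a vector or matrix polynomial of degree less than $k$ and $q$ is a scalar polynomial of degree at most $k$.

We start with a Bernstein-type inequality. The method, Green's formula with a Blaschke product, is due to Dyn'kin~\cite{dynkin}.

\begin{lemma}\label{lem:bern}
Let $h$ have order at most $k$, with $\|h\|_\star<\infty$. Then, for all $\varphi\in H^2$,
\[
\|h\|_2\le\sqrt{32k}\,\|h\|_\star,\qquad
|\langle\varphi,h\rangle|\le32k\,\|\varphi\|_\star\|h\|_\star .
\]
\end{lemma}

{\bf Proof.} A pole on the circle would make $\|h\|_\star$ infinite. After cancellation, $q$ therefore has no zero in the closed disc. Both claims follow from
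\begin{equation}\label{eq:pair}
|\langle\varphi,h\rangle|\le\sqrt{32k}\,\|\varphi\|_\star\|h\|_2,
\end{equation}
applied first with $\varphi=h$. Replacing $\varphi(z)$ by $\varphi(rz)$ with $r<1$, we may assume that $\varphi$ is holomorphic near the closed disc.

Put $B(z)=z^k\overline{q(1/\bar z)}/q(z)$ and $g(z)=z^{k-1}p(1/\bar z)^*/q(z)$. Then $B$ is a Blaschke product of degree $k$, and $h^*=zg\bar B$ on the circle, so $\|g\|_2=\|h\|_2$. Let $u=1-|B|^2$, and let $da$ be the area measure divided by $\pi$. The function $\bar B(2-|B|^2)$ equals $\bar B$ on the circle, and its $\bar z$-derivative is $2u\overline{B'}$. Green's formula gives
\[
\langle\varphi,h\rangle=\frac1{2\pi{\bf i}}\oint g\varphi\bar B\,dz=2\int_{\bf D}g\varphi\,u\overline{B'}\,da .
\]
By the Cauchy--Schwarz inequality, $|\langle\varphi,h\rangle|\le2\|\varphi\|_\star\sqrt{I_1I_2}$, where
\[
I_1=\int_{\bf D}\|gB'\|^2(1-|z|^2)\,da,\qquad I_2=\int_{\bf D}\frac{u^2}{(1-|z|^2)^2}\,da .
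\]
Power series show that $\int\|F'\|^2(1-|z|^2)\,da\le\|F\|_2^2$ for $F\in H^2$. Since $gB'=(gB)'-g'B$, we get $\sqrt{I_1}\le2\|h\|_2$.

The plane vector field $z/(1-|z|^2)$ has divergence $2/(1-|z|^2)^2$, and $u=O(1-|z|)$. Integration by parts gives $I_2\le\int u|\nabla u|(1-|z|^2)^{-1}da$. Hence
\[
I_2\le\int_{\bf D}|\nabla u|^2da=\int_{\bf D}4|B|^2|B'|^2da=2k,
\]
because $B$ covers the disc $k$ times. This proves~(\ref{eq:pair}).~$\Box$

\medskip
The next theorem will control the gains between transverse faces. It says that a rational kernel defines a bounded operator as soon as it satisfies the obvious pointwise bound. It is akin to the Weiss conjecture for contraction semigroups, proved in~\cite{jacob}, but here both variables are tested pointwise and no contraction is involved.

\begin{theorem}\label{th:kernel}
Let $G(z,w)=\sum_{a,b\ge0}G_{ab}z^aw^b$ be a holomorphic matrix function on ${\bf D}^2$. Suppose that it has order at most $k$ in $z$ for each $w$, order at most $k'$ in $w$ for each $z$, and that
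\[
\sqrt{(1-|z|^2)(1-|w|^2)}\;\|G(z,w)\|\le\kappa\quad\text{on }{\bf D}^2.
\]
Then the block matrix $(G_{ab})$ has norm at most $32\sqrt{kk'}\,\kappa$ on $\ell_2$.
\end{theorem}

{\bf Proof.} For $r<1$, $G(rz,rw)$ satisfies the same assumptions, and its coefficients tend to those of $G$ as $r\to1$. We may thus assume that $G$ is holomorphic near the closed bidisc. The operator $(\cG\varphi)(z)=\sum_{a,b}G_{ab}\varphi_bz^a$ is then compact on $H^2$.

Fix $z$ and a unit vector $v$. We have $v^*(\cG\varphi)(z)=\langle\varphi,h\rangle$ with $h(w)=G(z,\bar w)^*v$. This $h$ has order at most $k'$, and $\|h\|_\star\le\kappa/\sqrt{1-|z|^2}$. Lemma~\ref{lem:bern}, and the same argument for the adjoint, give
\[
\|\cG\varphi\|_\star\le32k'\kappa\|\varphi\|_\star,\qquad\|\cG^*\psi\|_\star\le32k\kappa\|\psi\|_\star .
\]
We pass to the Hilbert norm as in the theory of symmetrizable operators~\cite{lax}. By compactness there is a nonzero $\varphi\in H^2$ with $\cG^*\cG\varphi=\|\cG\|^2\varphi$. Since $0<\|\varphi\|_\star<\infty$, it follows that $\|\cG\|^2\le32^2kk'\kappa^2$.~$\Box$

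\medskip
The second ingredient is a formula for a well-conditioned Lyapunov matrix. It consists of two Lyapunov equations, and its bounds do not involve the stability margin.

\begin{theorem}\label{th:formula}
Let $M\in\C^{k\times k}$ be $\cD$-stable, with $\|S_M(t)\|\le K$ for all $t$. Define $W$ and $H$ by
\begin{equation}\label{eq:formula}
\cL(M^*,W)=-I,\qquad \cL(M,H)=-W^{-1}.
\end{equation}
Then $(3kK)^{-2}I\preceq H\preceq kI$.
\end{theorem}

{\bf Proof.} Write $S=S_M$. We have $W=\int SS^*$ and $H=\int S^*W^{-1}S$. Thus $\tr H=\tr(W^{-1}W)=k$, which gives the upper bound.

Let $v$ be a unit vector and let $\sigma^2>v^*Hv$, $\sigma>0$. The matrix $W_v=\int Svv^*S^*$ satisfies $\tr(W^{-1}W_v)=v^*Hv$. Therefore $Z=\sigma^2W-W_v\succ0$. We use $Z$ to reach $v$ with an input of small $L_1$ norm.

In the discrete case, $Z+vv^*=MZM^*+\sigma^2I$. Hence there is a contraction with blocks $\mathsf a,\mathsf b,\mathsf c,\mathsf d$ such that
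\[
\begin{bmatrix}Z^{1/2}&v\end{bmatrix}=\begin{bmatrix}MZ^{1/2}&\sigma I\end{bmatrix}\begin{bmatrix}\mathsf a&\mathsf b\\ \mathsf c&\mathsf d\end{bmatrix}.
\]
Iterating the first block column and substituting in the second gives
\[
v=\sigma\Big(\mathsf d+\sum_{t\ge0}M^{t+1}\mathsf c\,\mathsf a^t\mathsf b\Big),\qquad
\mathsf a^*\mathsf a+\mathsf c^*\mathsf c\preceq I,\quad\mathsf a\mathsf a^*+\mathsf b\mathsf b^*\preceq I .
\]

In the continuous case, $MZ+ZM^*=vv^*-\sigma^2I$. Put $\mathsf b=Z^{-1/2}v$, $\mathsf c=\sigma Z^{-1/2}$ and $\mathsf a=-Z^{-1/2}MZ^{1/2}-\mathsf c^*\mathsf c$. Then $\mathsf a+\mathsf a^*=-\mathsf b\mathsf b^*-\mathsf c^*\mathsf c$ and $MZ^{1/2}+Z^{1/2}\mathsf a=-\sigma\mathsf c$. Hence
\[
v=Z^{1/2}\mathsf b=\sigma\int_0^\infty e^{tM}\mathsf c\,e^{t\mathsf a}\mathsf b\,dt .
\]

In both cases the two Gramians of $(\mathsf a,\mathsf b,\mathsf c)$ are at most $I$. Taking traces, $\int\|\mathsf cS_{\mathsf a}\|^2\le k$ and $\int\|S_{\mathsf a}\mathsf b\|^2\le k$. Split $t$ into two halves, rounded up and down in the discrete case. The Cauchy--Schwarz inequality gives $\int\|\mathsf cS_{\mathsf a}(t)\mathsf b\|\,dt\le2k$, as in~\cite{boyd}. Thus $1\le\sigma(1+2kK)\le3kK\sigma$, and the lower bound follows.~$\Box$

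\begin{corollary}\label{cor:rational}
Let $M(\theta)$ and $Q(\theta)\succeq0$ be $k\times k$ rational matrices without singularities on a nonempty open set $\Theta\subset\R^m$. Suppose that $\|S_M(t)\|\le K$ and $\int S_M^*QS_M\preceq K'I$ on $\Theta$. Then there is a rational matrix $P(\theta)$ such that, wherever it is defined in $\Theta$,
\[
I\preceq P\preceq(9k^3K^2+K')I,\qquad\cL(M,P)+Q\preceq0 .
\]
\end{corollary}

{\bf Proof.} For $0<\varepsilon<1$, let $M_\varepsilon$ be $(1-\varepsilon)M$ in the discrete case and $M-\varepsilon I$ in the continuous case. This matrix is $\cD$-stable and satisfies the same two bounds. Let $H_\varepsilon$ be given by~(\ref{eq:formula}) for $M_\varepsilon$, and put
\[
P_\varepsilon=9k^2K^2H_\varepsilon+\int S_{M_\varepsilon}^*QS_{M_\varepsilon}.
\]
By Theorem~\ref{th:formula}, $P_\varepsilon$ satisfies the required inequalities for $M_\varepsilon$. By Cramer's rule it is rational in $(\varepsilon,\theta)$. Write $P_\varepsilon=\varepsilon^rV(\varepsilon,\theta)/w(\varepsilon,\theta)$, where $r\in\mathbb Z$ and the polynomials $V,w$ do not vanish identically at $\varepsilon=0$. The upper and lower bounds force $r=0$. Letting $\varepsilon\to0$ shows that $P=V(0,\cdot)/w(0,\cdot)$ has the required properties.~$\Box$

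\section{Stability of the $n$D Roesser models}

\subsection{General Roesser models}

Let $e_\lambda(t)$ be $\lambda^{-t-1}$ on a discrete axis and $e^{-\lambda t}$ on a continuous one. For $\lambda\in\cU$ we have $\|e_\lambda\|_1=1/d(\lambda)$ and $\|e_\lambda\|_2^2=1/f(\lambda)$. The transform of a signal is $\hat y(\lambda)=\int ye_\lambda$, and similarly in several variables. We use three standard facts.
\begin{itemize}
\item The map $y\mapsto\omega\hat y$, read in the variable $\delta$, is unitary from $L_2(J)$ onto $H^2$. The monomials correspond to a real orthonormal basis $(\ell_a)$ of $L_2(J)$, made of impulses or Laguerre functions. Also $f=|\omega|^2(1-|\delta|^2)$.
\item If $\hat y$ is strictly proper with a scalar denominator of degree $k$, then $\omega\hat y$ has order at most $k$ in $\delta$.
\item A holomorphic matrix- or operator-valued function on a product of regions $\cU_l$ acts by multiplication on transforms of $L_2$ signals, with norm equal to its supremum norm.
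\end{itemize}

Solutions of~(\ref{eq:model}) are understood in integrated form. With the weight $e^{-\rho(j_1+\dots+j_n)}$ and $\rho$ large, delays and integrations have small norm on $L_2$. So all $L_2$ boundary data produce a unique solution, and
\begin{equation}\label{eq:transform}
(\Lambda-A)\hat x=\hat b
\end{equation}
when all the $d_i(\lambda_i)$ are large. Here $\hat b_i$ does not depend on $\lambda_i$.

\medskip
{\bf Proof of Theorem~\ref{th:main}.}

{\em Step 1: invertibility.} If the model is $L_2$-stable, then $\hat x$ converges absolutely on $\prod\cU_i$, and~(\ref{eq:transform}) holds there by analytic continuation. At any given point, $\hat b$ can take any value. Hence $\Lambda-A$ is invertible on $\prod\cU_i$.

Assume this invertibility in Steps 2 and 3. As $\lambda_i\to+\infty$, $\lambda_i^{-k_i}\det(\Lambda-A)$ tends locally uniformly to the nonzero polynomial $\det(\Lambda^{(i)}-A^{(i)})$. By Hurwitz's theorem, the latter has no zero in $\cU^{(i)}$. So $M_i$ and $N_{li}$ are holomorphic there, and $M_i$ has no eigenvalue in $\cU_i$. We now prove~(\ref{eq:gain}), allowing infinite values. This gives the equivalence of (i) and (ii).

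{\em Step 2: parallel faces.} If only $b_i$ is nonzero, (\ref{eq:blocks}) and~(\ref{eq:transform}) show that $x_i[t]$ has transform $S_{M_i}(t)\hat b_i$. Therefore
\begin{equation}\label{eq:diag}
\gamma_{ii}=\sup_{\cU^{(i)}}\sup_t\|S_{M_i}(t)\|,
\end{equation}
and Theorem~\ref{th:kreiss} gives $\kappa_{ii}\le\gamma_{ii}\le ek_i\kappa_{ii}$.

{\em Step 3: transverse faces.} Let only $b_l$ be nonzero, with $l\ne i$. Let $\mu$ collect the $n-2$ variables other than $\lambda_i,\lambda_l$. Let $r(s;\lambda_l,\mu)$ be the inverse transform of $R_{il}$ in $\lambda_i$. For $s<t$, let $\beta_t(s;\mu)$ be the transform in $\mu$ of $b_l$, taken at $j_i=t-s$ (at $j_i=t-1-s$ if direction $i$ is discrete). Put $\beta_t=0$ for $s\ge t$. The convolution theorem gives
\begin{equation}\label{eq:face}
\widehat{x_i[t]}(\lambda_l,\mu)=\int_{J_i}r(s;\lambda_l,\mu)\,\beta_t(s;\mu)\,ds
\end{equation}
in the region of convergence. The right-hand side is holomorphic on $\cU^{(i)}$.

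Suppose $\kappa_{il}<\infty$, and expand
\[
\omega_l\omega_iR_{il}=\sum_{a,b}G_{ab}(\mu)\,\delta_l^a\delta_i^b .
\]
By~(\ref{eq:blocks}) and its analogue for rows, $R_{il}$ is strictly proper in $\lambda_l$ and in $\lambda_i$, with denominators of degrees $k_l$ and $k_i$. For each $\mu$, Theorem~\ref{th:kernel} applies with $\kappa=\kappa_{il}$. In the bases $(\ell_a)$, the matrix $(G_{ab}(\mu))$ thus defines an operator $\cG_\mu:L_2(J_i)\to L_2(J_l)$ of norm at most $32\sqrt{k_ik_l}\,\kappa_{il}$. It is holomorphic in $\mu$, being bounded with holomorphic entries.

Since the $\ell_b$ are real, the right-hand side of~(\ref{eq:face}) is the transform in $\lambda_l$ of $\cG_\mu\beta_t(\cdot\,;\mu)$. So $x_i[t]$ is obtained by truncating and reflecting $b_l$, and then applying the multiplier $\cG_\mu$. The upper bound in~(\ref{eq:gain}) follows.

Conversely, suppose $\gamma_{il}<\infty$. Then~(\ref{eq:face}) holds on all of $\cU^{(i)}$. Fix $(\lambda_i,\lambda_l,\mu)$ and a unit vector $v$. Choose $b_l$, supported in $j_i\le t$, with no other values than those whose reflection is
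\[
v\,e_{\lambda_i}(s)\,\overline{e_\mu}/\|e_\mu\|_2,\qquad s<t,
\]
where $e_\mu$ is the product of the exponentials in the remaining directions. Then $\|b_l\|_2\le f_i^{-1/2}$. The Cauchy--Schwarz inequality on the left of~(\ref{eq:face}) yields
\[
\Big\|\int_{s<t}r(s;\lambda_l,\mu)v\,e_{\lambda_i}(s)\,ds\Big\|\le\gamma_{il}(f_if_l)^{-1/2}.
\]
The integral tends to $R_{il}v$ as $t\to\infty$. Hence $\kappa_{il}\le\gamma_{il}$.

{\em Step 4: (ii) implies (iii).} By Step 2, $S_{M_i}$ is uniformly bounded. By~(\ref{eq:blocks}), the signal $\sqrt{f_l}\,N_{li}S_{M_i}(\cdot)v$ has transform $\sqrt{f_l}\,R_{li}v$. Lemma~\ref{lem:bern} bounds its squared $L_2$ norm by $32k_i\kappa_{li}^2\|v\|^2$. Apply Corollary~\ref{cor:rational} with $Q=\sum_{l\ne i}f_lN_{li}^*N_{li}$, taking for $\theta$ the real and imaginary parts of the parameters. This gives a rational solution of~(\ref{eq:LMI}).

{\em Step 5: (iii) implies (ii).} Summing or integrating~(\ref{eq:LMI}) along $S_{M_i}(t)v$ gives
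\[
\|S_{M_i}(t)\|^2\le c,\qquad f_l\int\|N_{li}S_{M_i}(t)v\|^2dt\le c\|v\|^2 .
\]
These bounds extend to all of $\cU^{(i)}$ by continuity and Fatou's lemma. The first makes $\lambda_iI-M_i$, hence $\Lambda-A$, invertible for $\lambda_i\in\cU_i$. Pairing with $e_{\lambda_i}$ gives $\kappa_{ii}\le\sqrt c$ and $\kappa_{li}\le\sqrt c$.~$\Box$

\begin{remark}\label{rem:sharp}
The order of the constant in~(\ref{eq:gain}) is optimal. For $i=l$ this is shown in~\cite{leveque}. For $i\ne l$, take a discrete 2D model in which each $A_{ii}$ is $L$ times the lower shift matrix, $A_{12}=0$, and $A_{21}$ has a single entry $1$, in position $(1,k_1)$. As $L\to\infty$, the leading term of $R_{21}$ is the single entry $L^{k_1+k_2-2}\lambda_1^{-k_1}\lambda_2^{-k_2}$. Thus $\gamma_{21}\ge L^{k_1+k_2-2}$. Since $\sqrt{f(\lambda)}\,|\lambda|^{-k}\le k^{-1/2}$, we get $\liminf\gamma_{21}/\kappa_{21}\ge\sqrt{k_1k_2}$.
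\end{remark}

Asymptotic stability needs only one more test.

\begin{corollary}
Let the model be $L_2$-stable. Then $\|x_i[t]\|_2\to0$ as $t\to\infty$, for all $L_2$ boundary data, if and only if $M_i$ is $\cD_i$-stable almost everywhere on $\{|\delta_l|=1,\ l\ne i\}$.
\end{corollary}

{\bf Proof.} By stability it suffices to consider data of bounded support. For $t\ge T$ with $T$ large, $x_i[t]$ then has transform $S_{M_i}(t-T)\widehat{x_i[T]}$. Dominated convergence proves sufficiency. Conversely, $\|S_{M_i}(t)\|\ge1$ wherever $M_i$ is not $\cD_i$-stable. If this set has positive measure, decay fails for one of the data $b_i$ that correspond to the constant coordinate vectors in the Hardy space.~$\Box$

\subsection{A single LMI, and 2D Roesser models}

{\bf Proof of the equivalences in Theorem~\ref{th:single}.} By assumption, $(\Lambda^{(1)}-A^{(1)})^{-1}$ and $M_1$ are holomorphic in $(\delta_2,\dots,\delta_n)$ near the closed polydisc. So (a) implies (b), by~(\ref{eq:diag}) and continuity. Corollary~\ref{cor:rational}, with $Q=0$ and $\delta_l=(\theta_l-{\bf i})/(\theta_l+{\bf i})$, shows that (b) implies (c). Statement (c) implies (b) as in Step 5, and (d) implies (c) after scaling. Two implications remain.

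{\em (b) implies (a).} Below, $C$ denotes constants independent of $\lambda$. By the maximum principle, $\|S_{M_1}(t)\|\le K$ on the closed polydisc, for some $K$. Let $\alpha\le0$ be the logarithm of the spectral radius of $S_{M_1}(1)$. In each variable it is subharmonic or identically $-\infty$~\cite{vesentini}.

Fix $l\ge2$. At $\lambda_l=\infty$, the polynomial $\chi$ is a nonzero multiple of that of the model without direction $l$. Hence $\alpha<0$ there, for all values of the other variables in the closed polydisc. Continuity of the spectral radius and the maximum principle give $\alpha<0$ for $|\delta_l|<1$. By compactness, $\alpha\le-c_0<0$ for $|\delta_l|\le1/2$. Comparing with $c_0\log|\delta_l|/\log2$ on the remaining annulus, and taking the least $c_0$ over $l$, we obtain
\[
\alpha\le-c_0\eta',\qquad\eta'=\max_{l\ge2}(1-|\delta_l|).
\]

Choose $L>0$ with $K((1+e^{-L})^{k_1}-1)\le1/2$, and put $t_0=\lceil L/(c_0\eta')\rceil$. The matrix $S_{M_1}(t_0)$ has spectral radius at most $e^{-L}$, and its powers are bounded by $K$. The Cayley--Hamilton theorem gives $\|S_{M_1}(k_1t_0)\|\le1/2$. Hence
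\[
\|R_{11}\|\le\int\|S_{M_1}\|\le2Kk_1t_0\le C/\eta' .
\]
We also have $\|R_{11}\|\le K/d_1\le4K/(1-|\delta_1|)$. Block inversion gives $\|R\|\le C(1+\|R_{11}\|)$. Therefore
\[
\|R\|\le C/\eta,\qquad\eta=\max_{1\le i\le n}(1-|\delta_i|).
\]

It remains to insert the weights. Each $\omega_i$ is affine in $\lambda_i$. The identities $\Lambda R=I+AR$, $R\Lambda=I+RA$ and $\Lambda R\Lambda=\Lambda+A+ARA$ yield
\[
|\omega_i\omega_l|\,\|R_{il}\|\le C/\eta\quad(i\ne l),\qquad
|\omega_i|^2\|R_{ii}\|\le C/\eta+|\lambda_i| .
\]
Now $d_i\le f_i\le2\eta|\omega_i|^2$ and $d_i\le|\lambda_i|\le\sqrt2|\omega_i|$. So all the $\kappa_{il}$ are finite, and Theorem~\ref{th:main} gives (a).

{\em (b) implies (d) when $n=2$.} Write $\delta=\delta_2$. The matrix $M_1$ has a linear fractional representation (LFR) in $\delta I_{k_2}$, whose denominator $q(\delta)$ has no zero in the closed disc. Define $M_\varepsilon$ from $M_1$ as in Corollary~\ref{cor:rational}. Let $W_\varepsilon,H_\varepsilon$ be given by~(\ref{eq:formula}), and let $\cT$ be the linear map $X\mapsto-\cL_1(M_\varepsilon,X)$. Its determinant is positive.

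The matrix of $\cT$ comes from a series or parallel connection of $M_\varepsilon^T\otimes I$ and $I\otimes M_\varepsilon^*$. It is thus an LFR in $\delta I_{k_1k_2}\oplus\bar\delta I_{k_1k_2}$ with denominator $|q|^{2k_1}$. By Schur's determinant formula, each of its minors, multiplied by $|q|^{2k_1}$, is a trigonometric polynomial of degree at most $k_1k_2$ and a polynomial in $\varepsilon$. Put $u=|q|^{2k_1}\det\cT$. The entries of $u\cT^{-1}$ and of $U=uW_\varepsilon=u(\cT^*)^{-1}(I)$ then have the same property. Consequently
\[
H_\varepsilon=\frac{u\cT^{-1}(\operatorname{adj}U)}{\det U}
\]
has numerator and denominator of degree at most $k_1^2k_2$, and $\det U>0$.

By Theorem~\ref{th:formula}, numerator and denominator vanish to the same order in $\varepsilon$. Their lowest-order coefficients are trigonometric polynomials $V$ and $w\ge0$, with $w\not\equiv0$, such that on the whole circle
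\begin{equation}\label{eq:Vw}
(3k_1K)^{-2}\,wI\preceq V\preceq k_1wI,\qquad\cL_1(M_1,V)\preceq0 .
\end{equation}
Suppose $w(\delta_0)=0$ on the circle. This zero is at least double, and by~(\ref{eq:Vw}) the same holds for every entry of $V$. Dividing $V$ and $w$ by $|\delta-\delta_0|^2$ lowers their degrees and preserves~(\ref{eq:Vw}). After finitely many divisions, $w>0$ on the circle. Then $P=V$ satisfies (d).~$\Box$

\medskip
After scaling $P$, condition (d) asks that the trigonometric matrix polynomials $P-I$ and $-|q|^2\cL_1(M_1,P)$ be positive semidefinite on the circle. By the matrix Fej\'er--Riesz theorem, this is exactly a parameter-free LMI, of size polynomial in $k_1$ and $k_2$. We do not claim that the degree $k_1^2k_2$ is optimal.

\begin{remark}
For discrete 2D models, the assumption on the diagonal blocks costs nothing. Suppose that the model is $L_2$-stable, and let $\lambda_1\to+\infty$ in (ii). Then $A_{22}$ is power bounded. Moreover $A_{12}(\lambda_2I-A_{22})^{-1}$ and $(\lambda_2I-A_{22})^{-1}A_{21}$ are $O(f_2^{-1/2})$, so they have no pole on the circle. The unimodular modes of $A_{22}$ are therefore semisimple and decoupled from the other states. The same holds for $A_{11}$. These modes can be checked and removed before Theorem~\ref{th:single} is applied.
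\end{remark}

\subsection{Limits of polynomial solutions}

The last proof used the fact that a bounded rational function of one variable has no singularity. This fails in two variables, as the following function of Goodman's type~\cite{goodman} shows:
\[
g(z,w)=\frac{(1-z)(1-w)}{2-z-w}=\Big(\frac1{1-z}+\frac1{1-w}\Big)^{-1}.
\]
Both fractions in the parentheses have real part larger than $1/2$ on ${\bf D}$, so $|g|<1$ on ${\bf D}^2$. On the circle, $g(z,\bar z)=1$ for $z\neq1$, whereas $g(z,z)\to0$ as $z\to1$.

\medskip
{\bf Proof of the last statement of Theorem~\ref{th:single}.} Write $(z,w)=(\delta_2,\delta_3)$ and let
\[
M_1=zw\,M_0,\qquad M_0=\begin{bmatrix}1&(1-z)(1-w)\\0&(z+w)/2\end{bmatrix}.
\]
To realize $M_1$ by a discrete 3D model, use as states the delayed copies $z^aw^bx_1$ with $0\le a,b\le2$ and $(a,b)\ne(0,0)$. Place them in $x_2$ if $a\ge1$, and in $x_3$ otherwise. Then $A^{(1)}$ is strictly triangular in a suitable ordering, and $\chi=\det(I-\delta_1M_1)$. This equals $1$ whenever some $\delta_i$ vanishes, so the assumption holds.

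The upper right entry of $M_0^t$ is $2g\,(1-((z+w)/2)^t)$, which is bounded by $4$. So (b) holds, and the model is $L_2$-stable.

Let $P\succ0$ satisfy the LMI at a point $(z,w)\ne(1,1)$ of the torus. The positive semidefinite matrix $P-M_0^*PM_0$ has a zero in position $(1,1)$. Its first row therefore vanishes, which gives $P_{12}/P_{11}=2g$. Since $g$ has no limit at $(1,1)$, no positive definite solution is continuous.~$\Box$

\begin{remark}
In 2D, solutions of the form (d) belong on the circle. Their harmonic extensions $F(\delta)+F(\delta)^*$, with $F$ polynomial, need not solve the LMI on the disc, contrary to the last part of the proof of Theorem~1 in~\cite{source}. Take a structurally stable discrete model with
\[
M_1=\begin{bmatrix}-2\delta&1\\-4\delta^2&2\delta\end{bmatrix},\qquad\text{and put}\quad Z=\begin{bmatrix}4&6\bar\delta\\6\delta&11\end{bmatrix}.
\]
Here $M_1^2=0$. On the circle, $Z\succ0$ and $Z-M_1ZM_1^*=\operatorname{diag}(1,-1)$. Any solution $P\succ0$ thus has $P_{11}-P_{22}=\tr\big(Z(P-M_1^*PM_1)\big)>0$ there. At $\delta=0$ the LMI requires $P_{11}\le P_{22}$. By the mean value property, no harmonic $P$ satisfies both.
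\end{remark}

\section{Conclusion}

The $L_2$ stability of a discrete, continuous or mixed Roesser model is characterized by a weighted resolvent bound, whatever the number of directions and the singularities on the stability boundary. Equivalently, it is characterized by non-strict parameter-dependent LMIs with bounded rational solutions. The approximation argument used for strict LMIs is replaced by the explicit formula~(\ref{eq:formula}), whose conditioning does not depend on the stability margin. For 2D models with stable diagonal blocks this yields an exact finite LMI test. With three directions, continuous Lyapunov matrices no longer suffice. All these results concern the energy norm, and we make no claim about other norms.

\begin{thebibliography}{99}
\bibitem{source} O. Bachelier, D. Henrion, N. Yeganefar, D. Mehdi. On the solutions to complex parameter-dependent LMIs involved in the stability analysis of 2D discrete models. arXiv:1409.4321, 2014.
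\bibitem{bachelier16} O. Bachelier, W. Paszke, N. Yeganefar, D. Mehdi, A. Cherifi. LMI stability conditions for 2D Roesser models. {\em IEEE Trans. Automat. Control} 61, 2016.
\bibitem{bliman02} P.-A. Bliman. Lyapunov equation for the stability of 2-D systems. {\em Multidimens. Syst. Signal Process.} 13, 2002.
\bibitem{bliman04} P.-A. Bliman. An existence result for polynomial solutions of parameter-dependent LMIs. {\em Systems Control Lett.} 51, 2004.
\bibitem{bourget} A. Bourget, T. McMillen. Lyapunov stability of Fornasini--Marchesini systems: Wiener-algebra methods and a complete $2\times2$ classification. arXiv:2612.03115, 2026.
\bibitem{boyd} S. Boyd, J. Doyle. Comparison of peak and RMS gains for discrete-time systems. {\em Systems Control Lett.} 9, 1987.
\bibitem{chesi} G. Chesi, R. H. Middleton. Necessary and sufficient LMI conditions for stability and performance analysis of 2-D mixed continuous-discrete-time systems. {\em IEEE Trans. Automat. Control} 59, 2014.
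\bibitem{coulombel} J.-F. Coulombel. The Leray--G{\aa}rding method for finite difference schemes. {\em J. \'Ec. polytech. Math.} 2, 2015.
\bibitem{dynkin} E. Dyn'kin. Inequalities for rational functions. {\em J. Approx. Theory} 91, 1997.
\bibitem{ebihara} Y. Ebihara, Y. Ito, T. Hagiwara. Exact stability analysis of 2-D systems using LMIs. {\em IEEE Trans. Automat. Control} 51, 2006.
\bibitem{goodman} D. Goodman. Some stability properties of two-dimensional linear shift-invariant digital filters. {\em IEEE Trans. Circuits Syst.} 24, 1977.
\bibitem{jacob} B. Jacob, J. R. Partington. The Weiss conjecture on admissibility of observation operators for contraction semigroups. {\em Integral Equations Operator Theory} 40, 2001.
\bibitem{knorn} S. Knorn, R. H. Middleton. Stability of two-dimensional linear systems with singularities on the stability boundary using LMIs. {\em IEEE Trans. Automat. Control} 58, 2013.
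\bibitem{kreiss59} H.-O. Kreiss. \"Uber Matrizen die beschr\"ankte Halbgruppen erzeugen. {\em Math. Scand.} 7, 1959.
\bibitem{kreiss62} H.-O. Kreiss. \"Uber die Stabilit\"atsdefinition f\"ur Differenzengleichungen die partielle Differentialgleichungen approximieren. {\em BIT} 2, 1962.
\bibitem{lax} P. D. Lax. Symmetrizable linear transformations. {\em Comm. Pure Appl. Math.} 7, 1954.
\bibitem{leveque} R. J. LeVeque, L. N. Trefethen. On the resolvent condition in the Kreiss matrix theorem. {\em BIT} 24, 1984.
\bibitem{spijker} M. N. Spijker. On a conjecture by LeVeque and Trefethen related to the Kreiss matrix theorem. {\em BIT} 31, 1991.
\bibitem{TE} L. N. Trefethen, M. Embree. {\em Spectra and Pseudospectra}. Princeton University Press, 2005.
\bibitem{vesentini} E. Vesentini. On the subharmonicity of the spectral radius. {\em Boll. Un. Mat. Ital.} (4) 1, 1968.
\end{thebibliography}

\end{document}
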